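# Path-complete criteria on delay zones: memory, anticipation and the size of the graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much a path-complete family of positive definite quadratic Lyapunov–Krasovskii functionals can certify when its graph reads only the zone in which a time-varying delay lies. We consider discrete-time linear systems with one constant and one arbitrarily varying delay. For arbitrary matrices we give explicit necessary conditions on the widths of the zones. If the matrix of the varying-delay term is not nilpotent, we also show that the number of functionals must grow exponentially with the length of the delay interval, however that interval is split. For a Schur matrix with weak delayed terms, we find asymptotically exact thresholds in terms of an $H_2$-type number $\nu$, assumed positive. Some graph works up to a *zone* width of $1/\nu$. With a bounded number of zones, graphs that only remember past zones stop at a *total* width of $1/\nu$, as does a single functional. A scalar example illustrates the separation.

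## I. Introduction

Stability under a time-varying delay is usually established with a quadratic Lyapunov–Krasovskii functional (LKF) [2]. In discrete time the delay can also be viewed as a switching signal [3], which makes path-complete Lyapunov functions [4] available. There, one function is attached to each node of a labeled graph, and each edge imposes an inequality. When every label stands for one matrix, this method proves the stability of every stable switched linear system. Graphs that remember past labels suffice for this, and so do graphs that anticipate future labels [4]–[6].

Alves Lima, Della Rossa, Gouaisbaut, Jungers and Tarbouriech [1] combine the two methods for systems with a constant delay $d_n$ and a time-varying delay. They cut the delay interval at $d_n$ and use a two-node graph that remembers the last zone visited. Each label now stands for many matrices. They suggest more elaborate graphs as a way to reduce conservatism further.

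In this paper we ask what such graphs can achieve. We allow arbitrary positive definite quadratic forms of the state history, so no refinement of summation inequalities or slack variables can overcome our bounds. Let $W$ be the number of delay values and $L$ the number of values in the widest zone. The contributions are the following.

i) For arbitrary matrices, we obtain an explicit necessary condition on $L$, valid for all graphs, and a stronger one for graphs based on memory (Theorem 1).

ii) If the matrix of the varying-delay term is not nilpotent, every certificate has at least $\frac12e^{cW}$ nodes, where $c>0$ depends only on the system matrices. This holds even with one zone per delay value (Theorem 2).

iii) For a Schur matrix with delayed terms tending to zero, and a positive loop index $\nu$ defined in (9), the thresholds are exact to first order. They are $\nu L=1$ for arbitrary graphs and, with a bounded number of zones, $\nu W=1$ both for graphs based on memory and for a single functional (Theorem 3).

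Thus, in the last regime, the two zones of [1] give no first-order gain with any amount of memory. With anticipation and a cut at the midpoint, they double the certified interval.

**Notation.** Intervals consist of integers, and $\mathbb N=\{0,1,\dots\}$. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for the operator norm, $\rho$ for the spectral radius, and $t_+=\max(t,0)$. The symbols $\prec,\preceq$ denote the usual orders on symmetric matrices.

## II. Theoretical preliminaries

### A. Delay zones and certificates

Consider

$$x(k+1)=Ax(k)+A_nx(k-d_n)+A_dx(k-d(k)),\tag{1}$$

where $x(k)\in\mathbb R^n$, $1\le d_m\le d_n\le d_M$, and $d(k)\in[d_m,d_M]$ is arbitrary. The history $\bar x(k)$ stacks $x(k),\dots,x(k-d_M)$, and $x(k-i)$ is its sample of *age* $i$. We write (1) as $\bar x(k+1)=M_{d(k)}\bar x(k)$.

Partition $[d_m,d_M]$ into intervals $Z_1,\dots,Z_q$, called *zones*, and put

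$$W=d_M-d_m+1,\qquad L=\max_\sigma|Z_\sigma|.$$

Consider a finite directed graph with $N\ge1$ nodes and edges $(s,t,\sigma)$, going from $s$ to $t$ with label $\sigma\in[1,q]$. The graph is

- *path-complete* if every finite word labels a path;
- *complete* if every node has an outgoing edge with every label;
- *co-complete* if every node has an incoming edge with every label.

Each of the last two properties implies the first. On a complete graph, the current node can be chosen from the past labels alone. This is what we mean by a graph based on memory. Co-complete graphs correspond to anticipation [6].

A *certificate* is a path-complete graph together with matrices $P_s\succ0$ such that

$$M_d^\top P_tM_d\prec P_s\quad\text{for every edge }(s,t,\sigma)\text{ and every }d\in Z_\sigma.\tag{2}$$

A certificate implies exponential stability for all delay signals [4]. With quadratic functionals, the criterion of [1, Lemma 3] is the case $Z_1=[d_m,d_n]$, $Z_2=[d_n+1,d_M]$, on the complete graph with edges $(s,\sigma,\sigma)$, $s,\sigma\in\{1,2\}$.

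**Problem 1.** Given the zones, determine whether a certificate exists, whether its graph can be complete, and how many nodes it needs.

### B. Auxiliary results

Replacing the varying-delay sample by an input gives

$$x(k+1)=Ax(k)+A_nx(k-d_n)+A_dy(k).\tag{3}$$

Its response from zero history is $x(k)=\sum_jg_jy(k-j)$, where $g_j=0$ for $j\le0$, $g_1=A_d$, and $g_{j+1}=Ag_j+A_ng_{j-d_n}$ for $j\ge1$.

For a square-summable family $(H_j)$ of $n\times n$ matrices, define

$$\nu[H_j]=\rho\Big(\sum_jH_j\otimes H_j\Big).$$

This is the spectral radius of the map $\mathcal T(Y)=\sum_jH_jYH_j^\top$, and it does not change if all the $H_j$ are transposed. The next two facts are standard.

**Lemma 1.** *If $\nu'>\nu[H_j]$, there is $Y\succ0$ with $\sum_jH_jYH_j^\top\preceq\nu'Y$.*

*Proof.* Take $Y=\sum_{k\ge0}(\nu')^{-k}\mathcal T^k(I)$. ∎

**Lemma 2.** *If a certificate exists, then for each $\sigma$ there is $P\succ0$ with $M_d^\top PM_d\prec P$ for all $d\in Z_\sigma$.*

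*Proof.* A path labeled by $N$ copies of $\sigma$ contains a cycle. Sum (2) around that cycle. ∎

## III. Limits and construction of path-complete criteria

In this section the matrices in (1) are arbitrary.

### A. The width of the zones

For integers $K\ge2$ and $T\ge1$, define

$$\tilde g_j=g_j-\frac1{K^2}\sum_{i,i'=0}^{K-1}g_{j+i'-i},\qquad \tilde\nu=\nu[\tilde g_1,\dots,\tilde g_T],\qquad m_\sigma=\Big\lfloor\frac{(|Z_\sigma|-K+1)_+}{K+T-1}\Big\rfloor.$$

**Theorem 1.** *If a certificate exists, then $K\tilde\nu\max_\sigma m_\sigma\le1$. If a certificate exists on a complete graph, then $K\tilde\nu\sum_\sigma m_\sigma\le1$.*

The proof follows $K$ consecutive samples as they age through the zones. In each zone they can be used to generate new histories, and the functional must account for all of these.

*Proof.* We start with a complete graph. Put $m=\sum_\sigma m_\sigma$ and $\ell=K+T-1$. We may assume that $m\ge1$ and $\tilde\nu>0$.

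*Step 1: matrix-valued histories.* Let $X$ be a matrix whose columns are histories, and let $X_i$ be its block row of age $i$. Set

$$F(X)=\min_s\operatorname{tr}(X^\top P_sX).$$

Adding zero columns does not change $F$, and

$$F([X\ \ X'])\ge F(X)+F(X').\tag{4}$$

Let $\Pi_d$, $d\in Z_\sigma$, be orthogonal projections with sum $I$. Then $X^+=\sum_dM_dX\Pi_d$ results from one step of (3) with input $y=\sum_dX_d\Pi_d$. Call such a step *admissible*.

An admissible step does not increase $F$. Indeed, let $s$ attain $F(X)$, and use completeness to choose an edge $(s,t,\sigma)$. The projections have mutually orthogonal ranges, so

$$F(X^+)\le\sum_d\operatorname{tr}(\Pi_dX^\top M_d^\top P_tM_dX\Pi_d)\le\sum_d\operatorname{tr}(\Pi_dX^\top P_sX\Pi_d)=F(X).$$

*Step 2: a map on histories.* Let $X$ have $nK$ columns. Let $E_0,\dots,E_{K-1}$ be the $n\times nK$ block rows of $I_{nK}$, let $\bar E$ be their mean, and define

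$$\Lambda(X)=K^{-1/2}\sum_{i=0}^{K-1}X_i(E_i-\bar E)^\top.$$

Since $K\ge2$, this linear map is onto $\mathbb R^{n\times n}$.

Fix $n\times n$ matrices $\Phi_1,\dots,\Phi_T$ with $\sum_j\Phi_j\Phi_j^\top\preceq I$, and set $\Phi_j=0$ for all other $j$. For $l\in[1,\ell]$ put $\phi_l=\sum_i\Phi_{l-i}E_i$, so that $\phi_l\phi_l^\top\preceq I$.

Let $X'$ be the history of (3) at time $0$ obtained from zero history at time $-\ell$ with inputs $y(-l)=\Lambda(X)\phi_l$. Then $X'_iE_{i'}^\top=\sum_{j=1}^Tg_{j+i'-i}\Lambda(X)\Phi_j$. Consequently,

$$\Lambda(X')=\mathcal L(\Lambda(X)),\qquad \mathcal L(Y):=\sqrt K\sum_{j=1}^T\tilde g_jY\Phi_j.\tag{5}$$

*Step 3: $F(X)\ge mF(X')$.* Append to $X$ a total of $m$ groups of $nK$ zero columns, and a spare group of $n$ zero columns. Extend the $X_i$ and $E_i$ by zeros accordingly. Take the resulting history as the initial condition at time $0$.

At time $k$, the initial samples $X_0,\dots,X_{K-1}$ have ages $k,\dots,k+K-1$. These ages all belong to $Z_\sigma$ for $(|Z_\sigma|-K+1)_+$ consecutive times. Among those times choose $m_\sigma$ disjoint windows of length $\ell$. Doing so for all zones gives $m$ disjoint windows in $[d_m,d_M]$. Assign one of the $m$ new groups to each window.

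Until the last window ends, use the delay $d_M$ at all times outside the windows. The input is then a sample of the initial history, so it vanishes on all new columns.

At time $k=k_0-l$ of a window $[k_0-\ell,k_0-1]$, let $f$ be the matrix with $n$ rows that equals $\phi_l$ on the assigned group, $(I-\phi_l\phi_l^\top)^{1/2}$ on the spare group, and zero elsewhere. Put

$$\tilde E_i=E_i-\bar E+K^{-1/2}f.$$

From $ff^\top=I$, $E_if^\top=0$ and $\sum_i(E_i-\bar E)=0$, we get

$$\tilde E_i\tilde E_{i'}^\top=\delta_{ii'}I,\qquad \sum_i\tilde E_i^\top\tilde E_i=\sum_i(E_i-\bar E)^\top(E_i-\bar E)+f^\top f.$$

Take $\Pi_{k+i}=\tilde E_i^\top\tilde E_i$ for $i\in[0,K-1]$, add the complementary projection $\Pi'=I-\sum_i\tilde E_i^\top\tilde E_i$ to $\Pi_k$, and let the other projections be zero. This is an admissible step, with input

$$y=\sum_iX_i(E_i-\bar E)^\top(E_i-\bar E)+X_0\Pi'+\Lambda(X)f.$$

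Since $X_0f^\top=0$, the first two terms vanish on all new columns. Hence the assigned group receives the input $\Lambda(X)\phi_l$, and the groups assigned to other windows receive zero.

At time $k_0$ the assigned group therefore holds exactly $X'$. Delete it and continue. By (4), each deletion lowers $F$ by at least $F(X')$. Since $F\ge0$, the claim follows.

*Step 4: iteration.* There is $c>0$ with $F(X)\ge c\|\Lambda(X)\|^2$ for all $X$. Step 3 and (5) give $F(X)\ge c\,m^k\|\mathcal L^k(\Lambda(X))\|^2$ for every $k$. As $\Lambda$ is onto, $m\rho(\mathcal L)^2\le1$.

For $\nu'>\tilde\nu$, Lemma 1 gives $Q\succ0$ with $\sum_j\tilde g_j^\top Q\tilde g_j\preceq\nu'Q$. We may thus choose $\Phi_j=(\nu')^{-1/2}Q^{-1/2}\tilde g_j^\top Q^{1/2}$. Then

$$\mathcal L(YQ^{1/2})=\sqrt{K/\nu'}\,\Big(\sum_j\tilde g_jY\tilde g_j^\top\Big)Q^{1/2},$$

so $\rho(\mathcal L)^2=K\tilde\nu^2/\nu'$. Letting $\nu'\downarrow\tilde\nu$ proves the second assertion.

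For the first assertion, fix $\sigma$ and take $F(X)=\operatorname{tr}(X^\top PX)$, with $P$ from Lemma 2. Repeat the argument with only the $m_\sigma$ windows of $Z_\sigma$, and use the delay $\max Z_\sigma$ outside them. ∎

### B. The number of nodes

Narrow zones escape Theorem 1. The next bound holds for every partition.

**Theorem 2.** *For all integers $n,T\ge1$ and all $a>0$ there is $c>0$ with the following property. Suppose that $\|A\|,\|A_n\|\le a$, and put $\nu_T=\nu[g_1,\dots,g_T]$. Then every certificate, for any $d_m,d_n,d_M$ and any zones, satisfies*

$$N\ge\tfrac12\exp\big(c\min(1,\nu_T)\,W\big).$$

*In particular, since $\nu_1=\rho(A_d)^2$, the bound is exponential in $W$ whenever $A_d$ is not nilpotent.*

*Proof.* Replacing each edge labeled $\sigma$ by $|Z_\sigma|$ parallel edges, we may assume that the labels are the delay values. We may also assume that $\min(1,\nu_T)W$ exceeds any required constant depending on $n,T,a$. Otherwise the bound is trivial for small $c$.

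*Step 1: a family of words.* Let $m=\lfloor W/2\rfloor$. To a map $\pi:[0,m-1]\to[0,m-1]$ associate the word of length $\tau=d_m+m$ given by

$$d(k)=d_m\quad(0\le k<d_m),\qquad d(d_m+l)=d_m+l+\pi(l)\quad(0\le l<m).$$

These delays lie in $[d_m,d_M]$. All the inputs in (3) are samples of the initial history, and $y(d_m+l)=x(-\pi(l))$.

Let $M_\pi$ be the transition matrix of the word. Say that $\pi$ *joins* $(s,t)$ if its word labels a path from $s$ to $t$. In that case $\|P_t^{1/2}M_\pi P_s^{-1/2}\|\le1$, so

$$|P_s^{-1/2}M_\pi^\top\xi|\le|P_t^{-1/2}\xi|\quad\text{for all }\xi.\tag{6}$$

*Step 2: separating the inputs.* As formal power series,

$$G(\zeta):=\sum_jg_j\zeta^j=\zeta(I-\zeta A-\zeta^{d_n+1}A_n)^{-1}A_d.$$

Let $\chi(\zeta)$ be the determinant of the matrix in parentheses. By the adjugate formula, $\chi G$ has at most $n^2$ nonzero coefficients. Let $p=\sum_ip_i\zeta^i$ be the product of $\chi$ with the Taylor polynomial of $1/\chi$ of degree $T-1$. Then $p=1+O(\zeta^T)$, and $\sum_i|p_i|\le\Gamma$ for a constant $\Gamma=\Gamma(n,T,a)$. The polynomial $pG=\sum_jH_j\zeta^j$ has at most $n^2T$ nonzero coefficients, and $H_j=g_j$ for $j\le T$.

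Put $\Delta=2n^2T^2+1$. A greedy choice gives $\mathcal K\subset[0,m-T]$, with $|\mathcal K|\ge m/(2\Delta)$, such that $H_{j+l-l'}=0$ for all distinct $l,l'\in\mathcal K$ and all $j\in[1,T]$. From now on, $\pi$ vanishes outside $\mathcal K$. For $l\in\mathcal K$ and $j\in[1,T]$ we then have

$$\sum_{i=0}^{l+j-1}p_i\,x(d_m+l+j-i)=g_jx(-\pi(l))+(\text{a term independent of }\pi).\tag{7}$$

The samples on the left have ages in $[0,m-1]$ at time $\tau$.

*Step 3: a random word.* Put $\delta=1/(64\Delta)$, and let $R$ be the least multiple of $16$ exceeding $16T\Gamma^2/(\delta\nu_T)$. Discarding at most half of $\mathcal K$, assume that it is a disjoint union of groups $\mathcal K_1,\dots,\mathcal K_\mu$ of size $R$. With $r=\mu R/4$ we have

$$r<m,\qquad \mu\le r/4,\qquad \delta m\le r/4,\qquad \mu\ge c_1\min(1,\nu_T)W,$$

where $c_1=c_1(n,T,a)>0$. Choose $i_1,\dots,i_\mu\in[0,m-1]$ and bits $\beta_l\in\{0,1\}$, $l\in\mathcal K$, independently and uniformly. Set $\pi(l)=\beta_li_z$ for $l\in\mathcal K_z$.

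Let $J_i$ extract the sample of age $i$ from a history. For $v\in\mathbb R^n$, let $U_s(v)$ be the matrix with columns $P_s^{-1/2}J_i^\top v$, $i\in[0,m-1]$. Let $\psi_s(v)$ be its $(r+1)$-th largest singular value. Then $\psi_s(v)$ lies between two positive multiples of $|v|$.

Put $\kappa=4\Gamma/\sqrt{\delta R}$, so that $T\kappa^2<\nu_T$. Call a pair $(s,t)$ *good* if

$$\psi_s(g_j^\top v)\le\kappa\,\psi_t(v)\quad\text{for all }v\in\mathbb R^n\text{ and }j\in[1,T].$$

*Step 4: a pair that is not good is joined with probability at most $e^{-\delta\mu/12}$.* Fix $s,t,v,j$ with $\psi:=\psi_s(g_j^\top v)>\kappa\psi_t(v)$. Let $u_0,\dots,u_{m-1}$ be the columns of $U_s(g_j^\top v)$.

For $\lambda\in\mathbb R^{\mathcal K}$, multiply (7) by $\lambda_lv^\top$ and sum over $l$. The left side has the form $\xi^\top\bar x(\tau)$ with $P_t^{-1/2}\xi=U_t(v)\Theta\lambda$. Here $\Theta$ is, up to the order of its rows, a submatrix of the convolution by $p$, so $\|\Theta\|\le\Gamma$. Thus $|P_t^{-1/2}\xi|\le\Gamma\psi_t(v)|\lambda|$ for all $\lambda$ in a subspace $\mathcal N$ of codimension at most $r$, which does not depend on $\pi$. If $\pi$ and $\pi'$ both join $(s,t)$, then (6) and (7) give

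$$\Big|\sum_{l\in\mathcal K}\lambda_l(u_{\pi(l)}-u_{\pi'(l)})\Big|\le2\Gamma\psi_t(v)|\lambda|\qquad(\lambda\in\mathcal N).\tag{8}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Call the group $z$ *free* if $\sum_{l\in\mathcal K_z}\Pi_{ll}\ge R/2$. Since $\operatorname{tr}(I-\Pi)\le\mu R/4$, at least $\mu/2$ groups are free.

Let $\mathcal V_z=\operatorname{span}\{u_0,u_{i_{z+1}},\dots,u_{i_\mu}\}$. Call the group $z$ *new* if $\operatorname{dist}(u_{i_z},\mathcal V_z)^2\ge\delta\psi^2$. Given $i_{z+1},\dots,i_\mu$, this event has probability at least $\delta$. Indeed, suppose that fewer than $\delta m$ columns were that far from $\mathcal V_z$. Projecting the other columns onto $\mathcal V_z$ would give a matrix of rank at most $\mu+\delta m\le r/2$, at squared Frobenius distance at most $r\psi^2/4$ from $U_s(g_j^\top v)$. By the Eckart–Young theorem that squared distance is at least $r\psi^2/2$, a contradiction.

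Now fix $i_1,\dots,i_\mu$, and let $\mathcal F$ be the set of bit patterns for which $\pi$ joins $(s,t)$. Let $z$ be free and new. Suppose that $\beta,\beta'\in\mathcal F$ agree on the groups before $z$ and are complementary on group $z$. Let $\omega$ equal $\beta-\beta'$ on $\mathcal K_z$ and zero elsewhere. Apply (8) with $\lambda=\Pi\omega$, and project the sum onto $\mathcal V_z^\perp$. Only group $z$ contributes, and we obtain

$$|\Pi\omega|^2\sqrt\delta\,\psi\le2\Gamma\psi_t(v)|\Pi\omega|,\qquad\text{hence}\qquad|\Pi\omega|^2<R/4.$$

On the other hand, for a uniform sign vector $\omega$ on $\mathcal K_z$, the quantity $|\Pi\omega|^2$ is at most $R$ and has mean at least $R/2$. It is therefore at least $R/4$ for at least one third of the pairs $\pm\omega$. So, given the bits of the earlier groups, at most a fraction $5/6$ of the patterns on group $z$ extend to an element of $\mathcal F$.

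It follows that $\mathcal F$ has density at most $(5/6)^b$, where $b$ is the number of groups that are both free and new. Averaging over $i_1$, then $i_2$, and so on, bounds the probability of joining $(s,t)$ by $(1-\delta/6)^{\mu/2}\le e^{-\delta\mu/12}$.

*Step 5: conclusion.* Suppose that $N^2<e^{\delta\mu/12}$. Then some $\pi$ joins only good pairs. By path-completeness, its word repeated $k$ times labels a path, and the nodes $s_0,\dots,s_k$ separating the repetitions form consecutive good pairs. Hence

$$\psi_{s_0}(g_{j_1}^\top\cdots g_{j_k}^\top v)\le\kappa^k\psi_{s_k}(v)$$

for all $v$ and all $j_1,\dots,j_k\in[1,T]$. Every product of $k$ of the matrices $g_1,\dots,g_T$ thus has norm at most $C\kappa^k$, with $C$ independent of $k$. Expanding $(\sum_{j\le T}g_j\otimes g_j)^k$ gives $\nu_T\le T\kappa^2$, a contradiction. Therefore $N\ge e^{\delta\mu/24}$. ∎

### C. Construction of anticipating graphs

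For an integer $h\ge1$ and $\varphi\in\mathbb Z/h\mathbb Z$, the *cells of phase* $\varphi$ are the sets $[i,i+h-1]\cap\mathbb N$ with $i\equiv\varphi\pmod h$.

**Lemma 3.** *Let $e(k)$ be a fixed quadratic form in $(x(k),x(k-1))$, bounded below by a positive multiple of $|x(k)|^2$. Let $0<\gamma<1$, and let $h,S\ge1$ and $D\ge d_M$ be integers. Suppose that for each $\sigma$ and $\varphi$ there is a function $b_\sigma^\varphi:\mathbb N\to\mathbb R_{\ge0}$ such that:*

- *it is constant on the cells of phase $\varphi$, is supported on at most $S$ points of $[0,D]$, and has sum at most $\gamma$;*
- *$e(k+1)\le\sum_ib_\sigma^\varphi(i)e(k-i)$ whenever $x(k+1)$ is given by (1) with $d(k)\in Z_\sigma$, the earlier samples being arbitrary.*

*Then there is a certificate on a co-complete graph with at most $h(C_\gamma Sh)^{D/h+2}$ nodes, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Put $\theta=\gamma^{1/(2D+2)}$ and $R=(1+\gamma^{-1/2}S)/(1-\theta)$. The nodes are the pairs $(r,\varphi)$, where $r:\mathbb N\to\mathbb N$ vanishes beyond $D$, is constant on the cells of phase $\varphi$, and satisfies $\langle r\rangle:=\sum_i\theta^{-i}r(i)\le R$.

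Given such a node and a label $\sigma$, define

$$r'(i)=r(i+1)+\big\lceil\gamma^{-1/2}(1+r(0))\,b_\sigma^{\varphi-1}(i)\big\rceil.$$

Since $\theta^{-D}\gamma^{1/2}=\theta$,

$$\langle r'\rangle\le\theta(\langle r\rangle-r(0))+\theta(1+r(0))+\gamma^{-1/2}S\le R.$$

So $(r',\varphi-1)$ is a node. Draw an edge labeled $\sigma$ from it to $(r,\varphi)$. The resulting graph is co-complete.

Set $V_r(k)=\sum_{i=0}^D\theta^i(1+r(i))e(k-i)$. The hypothesis on $e$, together with $\theta^{-i-1}\le\gamma^{-1/2}$ for $i\le D$, gives $V_r(k+1)\le\theta V_{r'}(k)$ when $d(k)\in Z_\sigma$.

Define $\bar x^\top P_r\bar x$ as the minimum of $V_r$ over the samples of age greater than $d_M$. This minimum is attained and is a positive definite quadratic form of $\bar x$. Applying the last inequality at a minimizer of $V_{r'}$ yields $M_d^\top P_rM_d\preceq\theta P_{r'}$, which implies (2).

At most $u=\lfloor D/h\rfloor+2$ cells of a given phase meet $[0,D]$, and the values of $r$ on them sum to at most $R$. Hence

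$$N\le h\binom{\lfloor R\rfloor+u}{u}\le h\big(3(1+R/u)\big)^u.$$

Finally, $R/(SD)$ is bounded in terms of $\gamma$, and $u\ge D/h$. ∎

## IV. Application to weakly coupled systems

### A. Sharp thresholds

Fix matrices $A,B_n,B$ with $\rho(A)<1$, and let $A_n=\varepsilon B_n$ and $A_d=\varepsilon B$. Define

$$\nu=\rho\big((I-A\otimes A)^{-1}(A_d\otimes A_d)\big)=\varepsilon^2\nu_0.\tag{9}$$

Here $\nu_0=\nu[A^jB]=\nu[BA^j]$, with $j\ge0$. For $n=1$, $\nu=A_d^2/(1-A^2)$ is the squared $H_2$ norm of $A_d/(z-A)$.

**Theorem 3.** *Assume that $\nu_0>0$, and let $0<\eta<1$. There are $\varepsilon_0,c,C>0$, depending only on $A,B_n,B,\eta$, such that the following holds for $0<\varepsilon<\varepsilon_0$, all $d_m\le d_n\le d_M$, and all partitions into $q$ zones.*

*(i) If $\nu L\ge1+\eta$, no certificate exists. If $\nu L\le1-\eta$, a certificate exists on a co-complete graph with*

$$\log N\le C(1+\nu d_M)\log(1/\nu).$$

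*(ii) If $\nu(W-Cq)\ge1+\eta$, no certificate exists on a complete graph. If $\nu W\le1-\eta$, a certificate with one node exists.*

*(iii) Every certificate has $N\ge\frac12e^{c\nu W}$.*

*Proof. Necessary conditions.* For each fixed $j\ge1$, we have $g_j/\varepsilon\to A^{j-1}B$ as $\varepsilon\to0$, uniformly in $d_n$. For fixed $j$ and $K$, the limit of $(g_j-\tilde g_j)/\varepsilon$ has norm at most $K^{-1}\sum_{i\ge0}\|A^iB\|$. By continuity of the spectral radius, we can choose $T$, then $K$, then $\varepsilon_0$, so that

$$\nu_T\ge\frac\nu2,\qquad \frac{K\tilde\nu}{K+T-1}\ge\frac{\nu}{1+\eta/2},\qquad (2K+T)\nu<\frac\eta2.$$

Moreover, $(K+T-1)m_\sigma\ge|Z_\sigma|-(2K+T)$. Theorem 1 now gives $\nu L<1+\eta$ for every certificate. On a complete graph it gives $\nu(W-(2K+T)q)\le1+\eta/2$. Theorem 2 gives (iii).

*Sufficient conditions.* Suppose that $\nu L\le1-\eta$. Choose $\nu_0<\nu'<\nu''<\nu_0/(1-\eta)$. By Lemma 1, a change of state coordinates ensures that $\sum_{j\ge0}BA^j(BA^j)^\top\preceq\nu'I$. Let $h=\lceil\alpha\varepsilon^{-2}\rceil$, with $\alpha>0$ to be chosen. For any sequence $x$, put

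$$w(k)=x(k)-Ax(k-1),\qquad e(k)=|w(k)|^2+\varepsilon^2|x(k)|^2,\qquad \Sigma(k)=\sum_{i=0}^he(k-i).$$

The identity $x(k)=\sum_{i=0}^{h-1}A^iw(k-i)+A^hx(k-h)$ gives

$$|Bx(k)|^2\le\big(\nu'+\varepsilon^{-2}\|BA^h\|^2\big)\Sigma(k),\qquad |x(k)|^2\le\Big(\sum_{i\ge0}\|A^i\|^2+\varepsilon^{-2}\|A^h\|^2\Big)\Sigma(k).$$

For fixed $\alpha$, the terms containing $A^h$ tend to zero with $\varepsilon$.

A step of (1) with delay $d$ satisfies $w(k+1)=\varepsilon Bx(k-d)+\varepsilon B_nx(k-d_n)$ and

$$e(k+1)\le(1+2\varepsilon^2)|w(k+1)|^2+2\varepsilon^2|Ax(k)|^2.$$

By Young's inequality, there is $C_1$, independent of $\alpha$, such that for all sufficiently small $\varepsilon$,

$$e(k+1)\le\varepsilon^2\big(\nu''\Sigma(k-d)+C_1\Sigma(k-d_n)+C_1\Sigma(k)\big).$$

Enlarge each of the intervals $Z_\sigma+[0,h]$, $[d_n,d_n+h]$ and $[0,h]$ to the union of the cells of phase $\varphi$ that it meets. Let $b_\sigma^\varphi$ be the sum of the three indicator functions, with respective weights $\varepsilon^2\nu''$, $\varepsilon^2C_1$ and $\varepsilon^2C_1$. Its support has at most $S=L+9h$ points and lies in $[0,D]$, where $D=d_M+2h$. Its sum is at most

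$$\frac{\nu''(1-\eta)}{\nu_0}+(3\nu''+6C_1)(\alpha+\varepsilon^2).$$

Choosing first $\alpha$ and then $\varepsilon_0$ small makes this at most a fixed $\gamma<1$. Lemma 3 applies, with $S,h=O(\varepsilon^{-2})$ and $D/h\le2+\varepsilon^2d_M/\alpha$. This completes (i).

If $\nu W\le1-\eta$, apply (i) with a single zone, and then Lemma 2. This completes (ii). ∎

With one zone per delay value, part (i) shows that for small $\varepsilon$ the system is stable on every delay interval. The obstructions in Theorem 3 therefore come from the method alone.

**Corollary 1.** *In the setting of Theorem 3, cut the delay interval at $d_n$ into two zones, as in [1]. Let $\varepsilon\to0$ with $\nu W\to w\in(0,\infty)$ and $|Z_1|/W\to\vartheta$. For all sufficiently small $\varepsilon$:*

- *a single functional works if $w<1$, and no complete graph works if $w>1$;*
- *a co-complete graph works if $w\max(\vartheta,1-\vartheta)<1$, and no graph works if $w\max(\vartheta,1-\vartheta)>1$.*

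*Proof.* Apply Theorem 3 with $q=2$ and $\eta$ sufficiently small. ∎

In the same way, a fixed number $q$ of equal zones multiplies the threshold by $q$ with anticipation, and leaves it unchanged with memory.

### B. Numerical example

Consider $x(k+1)=0.1\,x(k-d(k))$, which is stable for every bounded delay. Lemma 3 applies with $e(k)=x(k)^2$, $h=1$ and $b_\sigma=0.01\cdot\mathbf 1_{Z_\sigma}$ whenever $L\le99$.

In Theorem 1, take $T=1$ and $K=12$. Then $K\tilde\nu=121/1200>1/10$ and $m_\sigma=\lfloor(|Z_\sigma|-11)_+/12\rfloor$. Together with Lemma 2, this gives the following bounds.

| Certificate | Exists for | Does not exist for |
|---|---|---|
| One functional | $W\le99$ | $W\ge131$ |
| Two equal zones, some complete graph | $W\le99$ | $W\ge142$ |
| Two equal zones, some path-complete graph | $W\le198$ | $W\ge262$ |

For instance, let $d(k)\in[1,198]$, with the cut at $d_n=99$. An anticipating graph proves stability, and no graph based on memory does, whatever its size.

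### C. Comparison with existing results

When each label is one matrix, complete and co-complete graphs both yield nonconservative hierarchies [4], [5]; see [6] for their duality. The example shows that this equivalence fails for zones. Debauche, Della Rossa and Jungers [7] prove that complete graphs bring no gain for classes of functions closed under pointwise minimum. Quadratic forms are not such a class, so that result does not give Theorem 1.

Ahmadi and Jungers [8] construct families of switched systems that need arbitrarily many quadratic pieces as the joint spectral radius approaches one. Theorem 2 gives an exponential rate for path-complete certificates, and it applies to every system (1) with non-nilpotent $A_d$. For such a system, positive definite quadratic LKFs indexed by the current delay, as in [3], fail on all sufficiently long intervals, because they correspond to $W$ nodes. LKFs indexed by several consecutive delays need at least a constant times $W/\log W$ of them. This contrasts with constant delays, for which LMI hierarchies are known to be nonconservative, also in continuous time [10].

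Several ingredients come from earlier work. Taking the minimum over the nodes of a complete graph is a device from [4], [9]. Matrix-valued histories are a factored form of the semidefinite lifting in [11]. The quantity $\nu[\cdot]$ and Lemma 1 belong to mean-square stability theory [12]. For the scalar example, sufficiency of $\nu W<1$ is the classical small-gain bound, based on the $\ell_2$ gain $\sqrt W$ of the delay operator [2], [13].

Two restrictions should be kept in mind. First, Theorems 1 and 2 use the positive definiteness of every $P_s$. They do not cover Razumikhin-type arguments with semidefinite pieces, such as $\max_ix(k-i)^2$. Second, the observer loop in the example of [1] has a non-Schur matrix $A$. Theorems 1 and 2 apply to it, but Theorem 3 does not.

## V. Conclusion

We have given necessary conditions on the zones and on the graph of any positive definite quadratic path-complete certificate for (1). In the weakly coupled regime, the conditions on the zones are sharp to first order, and a bounded number of zones gives a first-order gain only through anticipation. In that regime, when $\nu L\le1-\eta$, $d_M=O(W)$ and $\nu W$ is large, the logarithm of the least number of nodes lies between constant multiples of $\nu W$ and $\nu W\log(1/\nu)$. Closing this logarithmic gap, and finding exact thresholds under strong coupling, remain open.
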